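\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\GE}{\operatorname{GE}}
\newcommand{\op}{{2\to2}}
\allowdisplaybreaks

\title{The Cost of Missing Measurements:\\ Generalization of Thresholding Networks\\ under Orthonormal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolding $L$ steps of iterative soft-thresholding and training a shared orthogonal dictionary gives a network that reconstructs signals in $\R^N$ from $n$ linear measurements. Behboodi, Rauhut and Schnoor proved that about $(N^2+nN)\log L$ training samples suffice for this network to generalize. They also found that the observed error falls with $n$, although their bound grows. We study how far a distribution-free bound can fall. Suppose that the measurement matrix has orthonormal rows, and let $k=N-n$ be the number of missing measurements. We show that $N\min\{N,1+k(1+T)^2\}$ samples suffice up to logarithms, where $T\le L$ is an explicit effective depth. For $1\le k\le N/2$ we prove a lower bound that matches this up to a factor $\Lambda_k=k^{o(1)}$, provided that $T\ge\Lambda_k$ and that the threshold, relative to the signal norm, is at most $1/(\Lambda_k\sqrt N)$. In particular, at depth $\sqrt N$ and for a suitable threshold, deleting a single measurement raises the sample complexity from nearly linear to quadratic in $N$. The upper bound comes from subsampling the dictionary. The lower bound comes from dictionaries for which the network retrieves and decodes the words of an error-correcting code.
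\end{abstract}

\section{Introduction}

Many trainable methods for inverse problems are obtained by stopping an iterative solver after a fixed number of steps and fitting some of its ingredients to data \cite{GL}. A basic example is the iterative soft-thresholding algorithm (ISTA) with a learned sparsity basis. It is then natural to ask how many training signals are needed before the empirical reconstruction error can be trusted, and how this number depends on the measurement device.

Behboodi, Rauhut and Schnoor \cite{BRS} studied this question for an orthogonal dictionary shared by all $L$ layers. For $m$ training signals in $\R^N$, each observed through $n$ measurements, they bounded the generalization error by a multiple of
\[
\sqrt{\frac{(N^2+nN)\log L}{m}} .
\]
In their experiments the error went down when measurements were added, and they singled out $n$ as the parameter in which the bound has the wrong trend \cite[Section 5]{BRS}. One expects reconstruction to become easy to learn as $n$ approaches $N$. Can a distribution-free bound show this?

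We address the question for measurement matrices with orthonormal rows, such as those of inpainting and of subsampled orthogonal transforms. The relevant parameter turns out to be the number $k=N-n$ of \emph{missing} measurements. Take unit step size and the least favorable threshold, let $1\le k\le N/2$, and let the depth exceed a quantity of size $k^{o(1)}$. Then the sample complexity of uniform convergence is
\begin{equation}\label{eq:rough}
N\min\{N,\;(N-n)L^2\},
\end{equation}
up to logarithms and a factor $k^{o(1)}$. For $k=0$ it is $N$ up to logarithms.

So the bound of \cite{BRS} can be improved by a power of $N$, to one that decreases with $n$, when $(N-n)L^2$ is polynomially smaller than $N$. The price is a quadratic dependence on the depth, and this price cannot be avoided. At depth $\sqrt N$, one missing measurement can already force order $N^2$ samples. We prove this last statement for every learning rule, and with no loss beyond absolute constants.

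Section~\ref{sec:model} describes the networks and rewrites them as an iteration on the null space of the measurement matrix. Section~\ref{sec:tools} collects tools and reviews earlier work. Section~\ref{sec:upper} states the results and proves the upper bound, and Section~\ref{sec:lower} proves the lower bounds.

\subsection*{Notation}

Vectors and matrices are bold. We write $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $O(N)$ for the orthogonal group, $\vec\delta_j$ for the standard basis vectors, $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. On $\R^m$ we also use the normalized norm $\|\vec a\|_{(m)}=\|\vec a\|_2/\sqrt m$. Centers of a covering need not belong to the covered set. The letters $c,C$ denote positive absolute constants whose values may change.

\section{Thresholding Networks and Missing Measurements}\label{sec:model}

\subsection{The Unfolded Decoder}

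Let $\mat A\in\R^{n\times N}$ have rank $n$. Fix a threshold $\lambda>0$ and a step size $\tau>0$ with $\tau\|\mat A\|_\op^2\le1$. Signals satisfy $\|\vec x\|_2\le B$ and are observed through $\vec y=\mat A\vec x$. For a dictionary $\mat\Phi\in O(N)$ the network computes
\begin{equation}\label{eq:ista}
\vec z_0=\vec 0,\qquad
\vec z_{t+1}=S_{\tau\lambda}\big[\vec z_t+\tau(\mat A\mat\Phi)^\top(\vec y-\mat A\mat\Phi\vec z_t)\big],\qquad
h_{\mat\Phi}(\vec y)=\sigma(\mat\Phi\vec z_L).
\end{equation}
Here $S_\lambda(a)=\operatorname{sign}(a)(|a|-\lambda)_+$ acts entrywise, and $\sigma$ is the projection onto the Euclidean ball of radius $B$. The class $\mathcal H^L=\{h_{\mat\Phi}:\mat\Phi\in O(N)\}$ is the one called $\mathcal H_1^L$ in \cite{BRS}.

As in the proofs of \cite{BRS}, the loss is $\ell(h,\vec x)=\|h(\mat A\vec x)-\vec x\|_2$. Its mean under a distribution $\mathcal D$ is $\mathcal L(h)$, and its average over $m$ independent samples from $\mathcal D$ is $\hat{\mathcal L}(h)$. The best distribution-free uniform bound is
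\[
\GE_m=\sup_{\mathcal D}\ \E\sup_{h\in\mathcal H^L}\big|\mathcal L(h)-\hat{\mathcal L}(h)\big| ,
\]
where $\mathcal D$ ranges over the distributions on the ball of radius $B$. Our results are expressed through
\begin{equation}\label{eq:T}
k=N-n\qquad\text{and}\qquad T=\tau L\min\{1,\lambda\sqrt N/B\}.
\end{equation}
We call $T$ the \emph{effective depth}. Unless stated otherwise we assume $\mat A\mat A^\top=\mat I$, so that $\tau\le1$ and $T\le L$. In all proofs we divide $\vec x$ and $\lambda$ by $B$ and take $B=1$.

The recursion \eqref{eq:ista} is the proximal gradient method for
$F(\vec z)=\frac12\|\mat A\mat\Phi\vec z-\vec y\|_2^2+\lambda\|\vec z\|_1$.
By \cite[Lemma 2.3]{BT}, whenever $\tau\|\mat A\|_\op^2\le1$, every $\vec z$ satisfies
\[
2\tau\big(F(\vec z_{t+1})-F(\vec z)\big)\le\|\vec z_t-\vec z\|_2^2-\|\vec z_{t+1}-\vec z\|_2^2 .
\]
Hence $F(\vec z_t)$ is nonincreasing, the distance from $\vec z_t$ to any minimizer is nonincreasing, and
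\begin{equation}\label{eq:rate}
F(\vec z_L)\le F(\vec z)+\frac{\|\vec z\|_2^2}{2\tau L}\qquad\text{for all }\vec z\in\R^N.
\end{equation}

\subsection{The Iteration on the Null Space}

Let the columns of $\mat U\in\R^{N\times k}$ be an orthonormal basis of $\ker\mat A$, and let $\mat P=\mat I-\mat U\mat U^\top$. Put
\[
\mat V=\mat\Phi^\top\mat U,\qquad \vec w=\mat\Phi^\top\mat P\vec x,\qquad
\vec e_t=\mat V^\top\vec z_t,\qquad \vec\rho_t=\vec z_t-\vec w-\mat V\vec e_t .
\]
Then $\mat V^\top\vec w=\mat V^\top\vec\rho_t=\vec0$. The vector $\vec e_t\in\R^k$ is the current estimate of the missing measurements, and $\vec\rho_t$ is the residual on the observed ones. Since $\mat A^\top\mat A=\mat P$, the layers take the form
\begin{equation}\label{eq:null}
\vec z_{t+1}=S_{\tau\lambda}[\vec z_t-\tau\vec\rho_t]
=S_{\tau\lambda}\big[(1-\tau)\vec z_t+\tau(\vec w+\mat V\vec e_t)\big].
\end{equation}
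Thus the $N$ coordinates interact only through the $k$ entries of $\vec e_t$.

\begin{lemma}\label{lem:bounded}
Let $B=1$. For $0\le t\le L$,
\[
\|\vec e_t\|_2\le T,\qquad \|\vec\rho_t\|_2\le\min\{1,(1-\tau)^t+\lambda\sqrt N\}.
\]
In particular, $\tau\sum_{t<L}\|\vec\rho_t\|_2\le1+T$.
\end{lemma}

\begin{proof}
Write $\vec z_{t+1}=\vec z_t-\tau\vec\rho_t-\vec s_t$, where $\|\vec s_t\|_2\le\tau\lambda\sqrt N$. Then
\[
\vec e_{t+1}=\vec e_t-\mat V^\top\vec s_t,\qquad
\vec\rho_{t+1}=(1-\tau)\vec\rho_t-(\mat I-\mat V\mat V^\top)\vec s_t .
\]
This gives $\|\vec e_t\|_2\le t\tau\lambda\sqrt N$ and $\|\vec\rho_t\|_2\le(1-\tau)^t+\lambda\sqrt N$. By \eqref{eq:null} we also have $\|\vec z_{t+1}\|_2\le\|\vec z_t\|_2+\tau$, so $\|\vec e_t\|_2\le\tau t$. Finally, $\|\vec\rho_t\|_2^2\le2F(\vec z_t)\le2F(\vec0)\le1$.
\end{proof}

\section{Generalization of Unfolded Networks}\label{sec:tools}

\subsection{Tools for Upper and Lower Bounds}

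Let $B=1$. Suppose that for all signals $\vec x_1,\dots,\vec x_m$, the set $\{(\ell(h,\vec x_i))_{i\in[m]}:h\in\mathcal H^L\}$ can be covered by $\mathcal N(\epsilon)$ balls of radius $\epsilon$ in $\|\cdot\|_{(m)}$. Symmetrization and Dudley's chaining bound, stopped at scale $m^{-1/2}$, give
\begin{equation}\label{eq:dudley}
\GE_m\le\frac{C}{\sqrt m}\Big(1+\int_{1/\sqrt m}^{2}\sqrt{\log\mathcal N(\epsilon)}\,\mathrm d\epsilon\Big);
\end{equation}
see \cite[Chapters 26 and 27]{SB}. For lower bounds we use a version of the usual shattering argument.

\begin{lemma}\label{lem:gap}
Let $\vec x_{\pi,+}$ and $\vec x_{\pi,-}$, $\pi\in[d]$, be signals, and let $\delta>0$. Suppose that for each $\omega\in\{\pm1\}^d$ some $h_\omega\in\mathcal H^L$ satisfies
\[
\ell(h_\omega,\vec x_{\pi,-\omega_\pi})-\ell(h_\omega,\vec x_{\pi,\omega_\pi})\ge2\delta\qquad\text{for all }\pi\in[d].
\]
Then, for the uniform distribution on these $2d$ signals,
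\[
\E\sup_{h\in\mathcal H^L}\big(\mathcal L(h)-\hat{\mathcal L}(h)\big)\ge\frac{\delta}{\sqrt{1+3m/d}} .
\]
\end{lemma}

\begin{proof}
Write $\ell(h_\omega,\vec x_{\pi,s})=f_\omega(\pi)-s\,g_\omega(\pi)$, so that $\omega_\pi g_\omega(\pi)\ge\delta$. Given the sample $(\pi_i,s_i)_{i\in[m]}$, let $Z_\pi=\sum_{i:\pi_i=\pi}s_i$. Choose $\omega_\pi=\operatorname{sign}Z_\pi$, breaking ties by fair coins.

Conditionally on $(\pi_i)_i$ the vector $\omega$ is uniform, so it is independent of $(\pi_i)_i$. The contribution of $f_\omega$ to $\mathcal L(h_\omega)-\hat{\mathcal L}(h_\omega)$ therefore has mean zero. The contribution of $g_\omega$ is at least $\frac\delta m\sum_\pi|Z_\pi|$. With $v=m/d$ we have $\E Z_\pi^2=v$ and $\E Z_\pi^4\le v+3v^2$. H\"older's inequality gives $\E|Z_\pi|\ge v/\sqrt{1+3v}$, and the claim follows.
\end{proof}

\subsection{Earlier Bounds and Related Techniques}

The Rademacher complexity estimate in \cite[Section 4]{BRS} implies
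\begin{equation}\label{eq:BRS}
\GE_m\le CB\sqrt{\frac{(N^2+nN)\log(2L)}{m}}\qquad\text{whenever }\tau\|\mat A\|_\op^2\le1 .
\end{equation}
It was extended to general patterns of weight sharing in \cite{SBR}, and it is reviewed in the recent survey \cite[Section 3.2]{CMR}. These bounds count parameters, so they do not improve as $n$ approaches $N$. Norm-based bounds for other parametrizations of unfolded networks appear in \cite{SARE}. The minimax lower bounds of \cite{JEG} concern the estimation of a generating dictionary, rather than the reconstruction error of a decoder. We know of no earlier upper or lower bound for $\mathcal H^L$ in terms of $N-n$.

Our upper bound is a compression argument in the tradition of Maurey's empirical method and of \cite{AGNZ}. It applies leverage score sampling for least squares \cite{DMM} inside every layer. It also uses Zhang's covering of linear functionals \cite{Zhang}, together with a multilevel estimator \cite{Giles} that is similar in spirit to precision sampling \cite{AKO}.

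The closest relatives of our lower bound concern networks with one hidden layer. Threshold networks can memorize about one label per weight \cite{Baum}, and a bound on the spectral norm does not remove the width from the sample complexity \cite{VSS}. We store labels by means of Kashin representations \cite{LV} and Spencer's rounding theorem \cite{Spencer}. We read them with product codes \cite{Elias} and linear constraints of the kind used in linear programming decoding \cite{FWK}. The task is to realize all of this with one orthogonal matrix and nearly the smallest possible number of ISTA steps.

\section{Generalization with Few Missing Measurements}\label{sec:upper}

The following theorem is the precise form of \eqref{eq:rough}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\mat A\mat A^\top=\mat I$, $0<\tau\le1$ and $\lambda>0$. With $k$ and $T$ as in \eqref{eq:T}, put
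\[
d_*=N\min\{N,\,1+k(1+T)^2\}.
\]
\begin{enumerate}
\item[(a)] For all $m,L\ge1$,
\[
\GE_m\le CB\log^{5/2}(2mNL)\sqrt{\frac{d_*}{m}} .
\]
\item[(b)] Let $N\ge C$ and $1\le k\le N/2$, and put $\Lambda_k=\exp\big(C\log(16k)/\log\log(16k)\big)$. If $\lambda\sqrt N\le B/\Lambda_k$ and $T\ge\Lambda_k$, then for all $m\ge1$,
\[
\GE_m\ge cB\min\bigg\{1,\sqrt{\frac{d_*}{\Lambda_k\,m}}\bigg\}.
\]
\end{enumerate}
\end{theorem}

To obtain \eqref{eq:rough}, use $T\le L$ in (a), and take $\tau=1$, $\lambda=B/(\Lambda_k\sqrt N)$ and $L\ge\Lambda_k^2$ in (b).

If the construction uses only one of the missing measurements, the factor $\Lambda_k$ disappears. The bound then also applies to arbitrary learning rules and, for small thresholds, to arbitrary matrices.

\begin{theorem}\label{thm:one}
There are absolute constants $c,C>0$ with the following property. Let $N\ge C$ and $N/2\le n\le N-1$. Let $\mat A$ have rank $n$ and smallest nonzero singular value $s_{\min}$, and let $\tau\|\mat A\|_\op^2\le1$. Assume that
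\[
\text{either}\quad\mat A\mat A^\top=\mat I\ \text{ and }\ \lambda\le cB/\sqrt N,
\qquad\text{or}\quad\lambda\le s_{\min}^2B/N .
\]
In both cases put $T=\tau\lambda\sqrt N L/B$, assume $T\ge C$, and let $d_1=N\min\{N,T^2\}$.
\begin{enumerate}
\item[(a)] For all $m\ge1$ we have $\GE_m\ge cB\min\{1,\sqrt{d_1/m}\}$.
\item[(b)] Let $m\le cd_1$. For every learning rule that returns a decoder $\hat h:\R^n\to\R^N$, there is a distribution with
\[
\E\,\mathcal L(\hat h)\ge\min_{h\in\mathcal H^L}\mathcal L(h)+cB .
\]
\end{enumerate}
In both parts the signals can be taken to be $4$-sparse in a fixed orthonormal basis.
\end{theorem}

For example, take $\tau=1$, $\lambda=cB/\sqrt N$ and $L=\lceil\sqrt N\rceil$, with $N$ large and $m\ge N^2$. For an orthogonal matrix $\mat A$, the error is at most $B\sqrt{N/m}$ up to logarithms. After one row is deleted, it is at least of order $BN/\sqrt m$.

Our lower bounds on $\GE_m$ come from Lemma~\ref{lem:gap}, so they also hold for the one-sided deviation $\mathcal L-\hat{\mathcal L}$.

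The rest of this section proves Theorem~\ref{thm:main}(a). Fix signals $\vec x_1,\dots,\vec x_m$. If $\lambda>1$, every network returns zero and the claim is immediate, so assume $\lambda\le1$. We use the weights
\[
\kappa_t=\tau(1-\tau)^{L-1-t}\quad(0\le t<L),\qquad\text{which satisfy}\quad \kappa_t\le\tau,\quad\sum_t\kappa_t\le1 .
\]

\subsection{Subsampling the Dictionary}

We first show that about $k(1+T)^2$ atoms approximately determine the trajectory $(\vec e_t)_t$. Write $\vec e_{i,t}$ for the vector $\vec e_t$ that belongs to the signal $\vec x_i$.

\begin{lemma}\label{lem:sketch}
Let $k\ge1$ and $0<\epsilon\le1$. There is a set $\mathcal E$ of arrays $(\tilde{\vec e}_{i,t})_{i\in[m],\,t<L}$ with $\|\tilde{\vec e}_{i,t}\|_2\le T$ and
\[
\log|\mathcal E|\le CNk(1+T)^2\epsilon^{-2}\log^2(2NL/\epsilon),
\]
such that for every $\mat\Phi\in O(N)$ some member of $\mathcal E$ satisfies
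\[
\Big\|\Big(\sum_{t<L}\kappa_t\|\tilde{\vec e}_{i,t}-\vec e_{i,t}\|_2\Big)_{i\in[m]}\Big\|_{(m)}\le\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Sampling.} Let $r=\lceil Ck(1+T)^2\epsilon^{-2}\log(2k)\rceil$ with $C$ large. Denote the rows of $\mat V$ by $\vec v_j^\top$ and put $p_j=\|\vec v_j\|_2^2/(2k)+1/(2N)$. Let $\mat\Sigma\in\R^{r\times N}$ have independent rows, each equal to $\vec\delta_j^\top/\sqrt{rp_j}$ with probability $p_j$. Set $\tilde{\mat V}=\mat\Sigma\mat V$.

The matrix $\tilde{\mat V}^\top\tilde{\mat V}$ has mean $\mat I$ and is a sum of independent positive semidefinite matrices of norm at most $2k/r$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, it has an eigenvalue below $1/4$ with probability at most $k\exp(-9r/(64k))\le1/4$.

For a given signal put $\zeta_t=\|\tilde{\mat V}^\top\mat\Sigma\vec\rho_t\|_2$. Since $\mat V^\top\vec\rho_t=\vec0$, this is the norm of a sum of $r$ independent centered vectors, and
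\[
\E\zeta_t^2=\frac1r\sum_j\frac{\|\vec v_j\|_2^2\,\rho_{t,j}^2}{p_j}\le\frac{2k}{r}\|\vec\rho_t\|_2^2 .
\]
Minkowski's inequality and Lemma~\ref{lem:bounded} give $\E(\tau\sum_{t<L}\zeta_t)^2\le2k(1+T)^2/r$. By Markov's inequality we can fix $\mat\Sigma$ so that all singular values of $\tilde{\mat V}$ are at least $1/2$ and
\begin{equation}\label{eq:zeta}
\Big\|\Big(\tau\sum_{t<L}\zeta_{i,t}\Big)_{i\in[m]}\Big\|_{(m)}\le\frac{\epsilon}{16}.
\end{equation}

\emph{The small network.} Put $\tilde{\vec w}=\mat\Sigma\vec w$ and $\vec\vartheta=\tau\lambda\mat\Sigma\vec1$, where $\vec1$ is the all-ones vector. Let $S_{\vec\vartheta}$ threshold each entry at the corresponding entry of $\vec\vartheta$, and let $\tilde{\mat V}^\dagger$ be the pseudoinverse. Starting from $\tilde{\vec z}_0=\vec0$, define
\begin{equation}\label{eq:small}
\tilde{\vec e}_t=\tilde{\mat V}^\dagger(\tilde{\vec z}_t-\tilde{\vec w}),\qquad
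\tilde{\vec z}_{t+1}=S_{\vec\vartheta}\big[(1-\tau)\tilde{\vec z}_t+\tau(\tilde{\vec w}+\tilde{\mat V}\tilde{\vec e}_t)\big].
\end{equation}
The map $\tilde{\vec z}_t\mapsto\tilde{\vec z}_{t+1}$ is nonexpansive, because $\tilde{\mat V}\tilde{\mat V}^\dagger$ is an orthogonal projection. By \eqref{eq:null} and the definition of $\vec\rho_t$,
\[
\vec e_t=\tilde{\mat V}^\dagger(\mat\Sigma\vec z_t-\tilde{\vec w})-\tilde{\mat V}^\dagger\mat\Sigma\vec\rho_t,\qquad
\mat\Sigma\vec z_{t+1}=S_{\vec\vartheta}\big[(1-\tau)\mat\Sigma\vec z_t+\tau(\tilde{\vec w}+\tilde{\mat V}\vec e_t)\big].
\]
Moreover, $\|\tilde{\mat V}^\dagger\mat\Sigma\vec\rho_t\|_2\le4\zeta_t$ and $\|\tilde{\mat V}\tilde{\mat V}^\dagger\mat\Sigma\vec\rho_t\|_2\le2\zeta_t$. By induction,
\[
\|\tilde{\vec z}_t-\mat\Sigma\vec z_t\|_2\le2\tau\sum_{s<t}\zeta_s,\qquad
\|\tilde{\vec e}_t-\vec e_t\|_2\le4\tau\sum_{s<t}\zeta_s+4\zeta_t .
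\]
Hence $\sum_t\kappa_t\|\tilde{\vec e}_t-\vec e_t\|_2\le8\tau\sum_t\zeta_t$. By \eqref{eq:zeta}, the small network attains accuracy $\epsilon/2$.

\emph{Counting.} Let $\mat\Gamma=\mat\Sigma\mat\Phi^\top$. Since $\tilde{\mat V}=\mat\Gamma\mat U$ and $\tilde{\vec w}=\mat\Gamma\mat P\vec x$, the recursion \eqref{eq:small} is determined by the pair $(\mat\Gamma,\vec\vartheta)\in\R^{r(N+1)}$. This pair lies in the set on which $\vec\vartheta\ge0$, both $\|\mat\Gamma\|_F$ and $\|\vec\vartheta\|_2$ are at most $\sqrt{2N}$, and all singular values of $\mat\Gamma\mat U$ are at least $1/2$.

On this set $\tilde{\vec w}$, $\tilde{\mat V}$ and $\tilde{\mat V}^\dagger=(\tilde{\mat V}^\top\tilde{\mat V})^{-1}\tilde{\mat V}^\top$ are bounded and Lipschitz, with constants polynomial in $N$. Also $\|\tilde{\vec z}_t\|_2\le t\sqrt{2N}$, and thresholding is $1$-Lipschitz in $\vec\vartheta$. The layers are nonexpansive, so the errors caused in different layers by a change of parameters add up. Thus each $\tilde{\vec e}_t$ is $(2NL)^C$-Lipschitz in $(\mat\Gamma,\vec\vartheta)$.

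By the volume bound, the parameter set contains a net of mesh $\epsilon(2NL)^{-C}/2$ whose cardinality has logarithm at most $CrN\log(2NL/\epsilon)$. Let $\mathcal E$ consist of the trajectories of the net points, with each vector projected onto the ball of radius $T$. By Lemma~\ref{lem:bounded}, the projection does not increase the error.
\end{proof}

\subsection{Covering Euclidean Norms}

The output of the network still depends on all $N$ atoms, but the loss requires only two Euclidean norms. These can be covered at a cost that is nearly linear in $N$.

\begin{lemma}\label{lem:norm}
For $i\in[m]$, let $\vec x_{i,1},\dots,\vec x_{i,J}\in\R^N$ have norm at most $R$, and let $\psi_i:\R^J\to\R$ be $1$-Lipschitz for the $\ell_\infty$-norm. Put $a_i(\vec\phi)=|\psi_i(\langle\vec\phi,\vec x_{i,1}\rangle,\dots,\langle\vec\phi,\vec x_{i,J}\rangle)|$. For $0<\epsilon\le R$, the set
\[
\Big\{\Big(\big(\textstyle\sum_{j=1}^Na_i(\vec\phi_j)^2\big)^{1/2}\Big)_{i\in[m]}:\ \|\vec\phi_1\|_2,\dots,\|\vec\phi_N\|_2\le1\Big\}
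\]
has an $\epsilon$-covering in $\|\cdot\|_{(m)}$ whose cardinality has logarithm at most
\[
CNR^2\epsilon^{-2}\log^2(2N)\log(2mJ).
\]
\end{lemma}

\begin{proof}
We first recall the covering of \cite{Zhang}. Given $\|\vec\phi\|_2\le1$ and $\eta>0$, start from $\vec\phi'=\vec0$. As long as some $\vec x_{i,t}$ has $|\langle\vec\phi-\vec\phi',\vec x_{i,t}\rangle|>\eta$, add $\pm\eta\vec x_{i,t}/R^2$ to $\vec\phi'$, with the sign of this inner product. Each step lowers $\|\vec\phi-\vec\phi'\|_2^2$ by at least $\eta^2/R^2$. The final vector therefore lies in a fixed set of at most $(2mJ+1)^{R^2/\eta^2}$ vectors, and $|a_i(\vec\phi')-a_i(\vec\phi)|\le\eta$ for all $i$.

Let $K=\lceil\log_4N\rceil$ and $\eta_l=2^{-l}\epsilon/(8\sqrt{K+1})$ for $0\le l\le K$. Let $\vec\phi_j^{(l)}$ be the approximation of $\vec\phi_j$ at accuracy $\eta_l$. Fix $i$ and write
\[
a_j=a_i(\vec\phi_j),\qquad a_j^{(l)}=\big(a_i(\vec\phi_j^{(l)})-\eta_l\big)_+,\qquad
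b_j^{(l)}=\big(a_j^{(l)}\big)^2-\big(a_j^{(l-1)}\big)^2 .
\]
Then $a_j-2\eta_l\le a_j^{(l)}\le a_j$, so $|b_j^{(l)}|\le8\eta_la_j$.

For each $l\in[K]$ draw $n_l=\lceil4^{-l}N\rceil$ independent uniform indices $j_{l,s}\in[N]$. The same indices are used for all $i$. Define
\[
Z_i=\sum_{j=1}^N\big(a_j^{(0)}\big)^2+\sum_{l=1}^K\frac N{n_l}\sum_{s=1}^{n_l}b^{(l)}_{j_{l,s}} .
\]
The mean of $Z_i$ is $\sum_j(a_j^{(K)})^2$, which differs from $\|\vec a\|_2^2$ by at most $4\eta_K\|\vec a\|_1\le4\eta_0\|\vec a\|_2$. Its variance is at most
\[
\sum_{l=1}^K\frac N{n_l}\sum_j\big(b_j^{(l)}\big)^2\le64K\eta_0^2\|\vec a\|_2^2 .
\]
If $\vec a=\vec0$, then $Z_i=0$. Otherwise we use $|\sqrt{(Z_i)_+}-\|\vec a\|_2|\le|Z_i-\|\vec a\|_2^2|/\|\vec a\|_2$. In both cases
\[
\E\big(\sqrt{(Z_i)_+}-\|\vec a\|_2\big)^2\le64(K+1)\eta_0^2=\epsilon^2 .
\]
Averaging over $i$ shows that some choice of indices gives an $\epsilon$-approximation in $\|\cdot\|_{(m)}$.

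The vector $(Z_i)_i$ is determined by $N$ approximations of level $0$ and, for each $l\ge1$, by $n_l$ pairs of approximations of levels $l$ and $l-1$. Since $4^ln_l\le5N$, the logarithm of the number of possibilities is at most $C(K+1)NR^2\eta_0^{-2}\log(2mJ+1)$.
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\psi(b_0,\dots,b_{L-1})$ be the value $a_L$ of the scalar recursion $a_0=0$, $a_{t+1}=S_{\tau\lambda}[(1-\tau)a_t+\tau b_t]$. Then $|\psi(\vec b)-\psi(\vec b')|\le\sum_t\kappa_t|b_t-b_t'|$. Let $\vec\phi_j$ be the columns of $\mat\Phi$. By \eqref{eq:null}, the final iterate $\vec z_{i,L}$ for the signal $\vec x_i$ has entries
\[
(\vec z_{i,L})_j=\psi\big((\langle\vec\phi_j,\mat P\vec x_i+\mat U\vec e_{i,t}\rangle)_{t<L}\big).
\]
Let $0<\epsilon\le1$. We approximate the losses $\|\sigma(\vec z_{i,L})-\mat\Phi^\top\vec x_i\|_2$ in three steps, measuring errors in $\|\cdot\|_{(m)}$.

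First, replace $\vec e_{i,t}$ by the approximation from Lemma~\ref{lem:sketch}, and call the resulting vector $\vec z_i'$. Since $\mat\Phi^\top\mat U$ is an isometry, $\|\vec z_i'-\vec z_{i,L}\|_2\le\sum_t\kappa_t\|\tilde{\vec e}_{i,t}-\vec e_{i,t}\|_2$. This step costs an error $\epsilon$, and it is omitted if $k=0$. For each member of $\mathcal E$ the vectors $\mat P\vec x_i+\mat U\tilde{\vec e}_{i,t}$ are fixed. Their norms are at most $R=1+T$ if $k\ge1$, and at most $R=1$ if $k=0$.

Second, approximate $(\|\vec z_i'\|_2)_i$ within $\epsilon$ by a center $(\tilde a_i)_i$ from Lemma~\ref{lem:norm}, and put $s_i=1/\max\{1,\tilde a_i\}$. Then $\|\sigma(\vec z_i')-s_i\vec z_i'\|_2\le|\|\vec z_i'\|_2-\tilde a_i|$. Replacing $\sigma(\vec z_i')$ by $s_i\vec z_i'$ thus costs another $\epsilon$.

Third, with the $s_i$ fixed, apply Lemma~\ref{lem:norm} to the vectors $\frac12(s_i\vec z_i'-\mat\Phi^\top\vec x_i)$. Their $j$th entries are $1$-Lipschitz functions of $L+1$ inner products with $\vec\phi_j$. This costs $2\epsilon$.

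Altogether,
\[
\log\mathcal N(4\epsilon)\le CN\big(1+k(1+T)^2\big)\,\epsilon^{-2}\log^3(2mNL/\epsilon).
\]
Inserting this into \eqref{eq:dudley} proves the bound with $N(1+k(1+T)^2)$ in place of $d_*$. The bound with $N^2$ follows from \eqref{eq:BRS}.
\end{proof}

\begin{remark}
For $k=0$ the order $\sqrt{N/m}$ is attained. Take $B=\tau=1$ and $\lambda=1/2$. For $\pi\le N/2$ put $\vec x_{\pi,+}=\vec\delta_{2\pi}$ and $\vec x_{\pi,-}=(\vec\delta_{2\pi-1}+\vec\delta_{2\pi})/\sqrt2$. A block diagonal dictionary that has $\vec x_{\pi,\omega_\pi}$ as a column gives loss $1/2$ on this signal and $1/\sqrt2$ on its partner, so Lemma~\ref{lem:gap} applies.
\end{remark}

\begin{remark}
Some assumption on the depth is needed in Theorem~\ref{thm:main}(b). For $L=1$ only $\vec e_0=\vec0$ enters the output, so the first step above can be omitted. The error is then at most $B\sqrt{N/m}$, up to logarithms, for every $k$.
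\end{remark}

\section{Thresholding Networks as Memories}\label{sec:lower}

The construction works as follows. The observed part of a signal serves as an address. At each of about $Nr$ addresses, the dictionary drives the missing coordinates in a prescribed direction, with a force of relative size $r^{-1/2}$. Effective depth $\sqrt r$ turns this force into a displacement of constant size. This stores $NT^2$ labels.

With $k$ missing coordinates, each address can hold about $k$ signs. One sign affects the output only by about $k^{-1/2}$, which is too little for Lemma~\ref{lem:gap}. We therefore store a codeword, and let the network decode the message bit that the input asks for.

\subsection{An Embedding Result}

For $\eta>0$ define the smoothed absolute value $|a|_\eta=|a|$ if $|a|\ge\eta$, and $|a|_\eta=(a^2+\eta^2)/(2\eta)$ otherwise. It is convex and satisfies $|a|_\eta\ge|a|$. We also put $|a|_0=|a|$. The next lemma shows that the network approximately minimizes a prescribed sum of such terms.

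\begin{lemma}\label{lem:embed}
Let $C_1>0$ and $\gamma=1/(8C_1+200)$, and assume $\eta:=\lambda\sqrt N/\gamma\le1$. Let $n_0\le N/10$, $d_0\le N/5$ and $k_0\le k\le N/2$. Fix an injective $\mat K\in\R^{n_0\times k_0}$ and a linear isometry $\mat J:\R^{d_0}\to(\ker\mat A)^\perp$. Fix also a linear map $\mat Q:\R^{k_0}\to\ker\mat A$ with $\|\mat Q\vec u\|_2=\gamma\sqrt{3/N}\,\|\mat K\vec u\|_2$ for all $\vec u$.

For every $\mat G\in\R^{n_0\times d_0}$ with $\|\mat G\|_\op\le C_1\sqrt N$ there is $\mat\Phi\in O(N)$ with the following property. Let $\xi_1=1$ and $\|\vec\xi\|_2\le2$. Suppose that
\[
E(\vec u)=\sum_{j=1}^{n_0}\big|(\mat G\vec\xi+\mat K\vec u)_j\big|_\eta
\]
has a minimizer $\vec u^*$, and that $\|\mat G\vec\xi\|_\infty\le50$ and $\|\mat K\vec u^*\|_\infty\le50$. Then, on the input $\vec y=\frac14\mat A\mat J\vec\xi$, we have $\|\vec z_L\|_2\le2$ and
\begin{equation}\label{eq:embed}
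\mat\Phi\vec z_L=\tfrac14\mat J\vec\xi+\mat Q\vec u+\mat\Phi\vec\rho_L
\quad\text{for some $\vec u$ with}\quad
E(\vec u)\le E(\vec u^*)+\frac{N}{2\gamma T}.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\mat G'=\begin{pmatrix}\mat G\\-\frac12\mat G+100\cdot\vec1\vec\delta_1^\top\\-\frac12\mat G-100\cdot\vec1\vec\delta_1^\top\end{pmatrix},\qquad
\mat K'=\begin{pmatrix}\mat K\\\mat K\\\mat K\end{pmatrix},\qquad
\mat W=\frac{4\gamma}{\sqrt N}\mat G'.
\]
Then $\mat K'^\top\mat G'=\mat0$. Also $\|\mat G'\|_\op\le(2C_1+50)\sqrt N$, so $\|\mat W\|_\op\le1$. It follows that
\[
\mat J\vec a+\mat Q\vec u\ \longmapsto\
\Big(\mat W\vec a+\frac{\gamma}{\sqrt N}\mat K'\vec u,\ \ (\mat I-\mat W^\top\mat W)^{1/2}\vec a,\ \ \vec0\Big)
\]
is an isometry into $\R^N$. The last block has $N-3n_0-d_0\ge k$ coordinates. Extend this map to an orthogonal matrix $\mat\Phi^\top$ that sends an orthonormal basis of $\ker\mat A\cap(\operatorname{ran}\mat Q)^\perp$ to standard basis vectors of the last block. The corresponding columns of $\mat A\mat\Phi$ vanish, so these entries of $\vec z_t$ remain zero. Hence $\mat U\vec e_L=\mat Q\vec u$ for some $\vec u$, which is the identity in \eqref{eq:embed}.

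Since $\mat A$ has orthonormal rows,
\[
F(\vec z)=\min_{\vec e\in\R^k}\Big(\tfrac12\|\vec z-\vec w-\mat V\vec e\|_2^2+\lambda\|\vec z\|_1\Big),
\]
and the minimum is attained at $\vec e=\mat V^\top\vec z$. Minimizing the same expression over $\vec z$ gives the minimizer $S_\lambda(\vec w+\mat V\vec e)$ and the value
\[
\bar F(\vec e)=\sum_{j=1}^N\Big(\lambda\,|(\vec w+\mat V\vec e)_j|_\lambda-\frac{\lambda^2}{2}\Big).
\]
Thus $F(\vec z_L)\ge\bar F(\vec e_L)$ and $\min F=\min\bar F$.

A component of $\mat U\vec e$ orthogonal to $\operatorname{ran}\mat Q$ can only increase $\bar F$. If $\mat U\vec e=\mat Q\vec u$, then
\[
\bar F(\vec e)=\frac{\lambda\gamma}{\sqrt N}\big(E(\vec u)+E'(\vec u)\big)+\text{const},
\]
where $E'(\vec u)=\sum_j(|g_j+100|_\eta+|g_j-100|_\eta)$ and $\vec g=\mat K\vec u-\frac12\mat G\vec\xi$. Each summand of $E'$ is at least $200$. Equality holds at $\vec u^*$, where $|g_j|\le75$. Therefore the vector $\vec e^*$ with $\mat U\vec e^*=\mat Q\vec u^*$ minimizes $\bar F$, and $\vec z^*=S_\lambda(\vec w+\mat V\vec e^*)$ minimizes $F$.

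We have $\|\vec w\|_2\le1/2$ and $\|\mat Q\vec u^*\|_2\le50\gamma\le1/4$, so $\|\vec z^*\|_2\le1$. The distance to $\vec z^*$ does not increase, so $\|\vec z_L\|_2\le2$. Finally, \eqref{eq:rate} gives
\[
\frac{\lambda\gamma}{\sqrt N}\big(E(\vec u)-E(\vec u^*)\big)\le F(\vec z_L)-F(\vec z^*)\le\frac1{2\tau L}.
\]
Since $T=\tau\lambda\sqrt NL$ here, this is the inequality in \eqref{eq:embed}.
\end{proof}

\subsection{Storing and Encoding Signs}

We use two known facts. First, an $a\times b$ matrix with independent centered entries in $[-1,1]$ has expected spectral norm at most $C(\sqrt a+\sqrt b)$ \cite[Section 4.4]{Ver}. Second, let $\mat H$ have $r$ rows and entries in $[-1,1]$. For every vector $\vec t$ with entries in $[-1,1]$, there is a sign vector $\vec\theta$ with
\begin{equation}\label{eq:spencer}
\|\mat H(\vec\theta-\vec t)\|_\infty\le C\sqrt r .
\end{equation}
This is the rounding form of Spencer's theorem \cite{Spencer,LSV}.

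\begin{lemma}\label{lem:store}
There is an absolute constant $C_0$ such that, for all integers $r\ge1$ and $M\ge C_0r$, some $\mat H\in\{\pm1\}^{r\times2M}$ with $\|\mat H\|_\op\le C\sqrt M$ has the following property. For every $\vec s\in\{\pm1\}^r$ there is a set $I\subset[2M]$ of size $M$ with
\[
s_\beta\sum_{j\in I}H_{\beta j}\ge\frac{M}{4\sqrt r}\qquad\text{for all }\beta\in[r].
\]
\end{lemma}

\begin{proof}
Let $\mat H_0$ be a uniformly random $r\times M$ sign matrix. For a unit vector $\vec v$, Khintchine's inequality gives $\E\|\mat H_0^\top\vec v\|_1\ge M/\sqrt3$. By symmetrization and contraction,
\[
\E\sup_{\|\vec v\|_2=1}\Big|\|\mat H_0^\top\vec v\|_1-\E\|\mat H_0^\top\vec v\|_1\Big|\le4\sqrt{Mr}.
\]
For large $C_0$ we can thus fix $\mat H_0$ with $\|\mat H_0\|_\op\le C\sqrt M$ and $\|\mat H_0^\top\vec v\|_1\ge\frac M2\|\vec v\|_2$ for all $\vec v$. By duality, $\mat H_0[-1,1]^M$ contains the Euclidean ball of radius $M/2$, and in particular the point $M\vec s/(2\sqrt r)$.

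Round a preimage of this point to a sign vector $\vec\theta$ by \eqref{eq:spencer}. The error is at most $M/(4\sqrt r)$ if $C_0$ is large. Now take $\mat H=(\mat H_0,-\mat H_0)$, and let $I$ contain $j$ if $\theta_j=1$ and $M+j$ otherwise.
\end{proof}

We write binary codes over the alphabet $\{\pm1\}$. For even $q$, the Gilbert--Varshamov bound \cite{MS} provides a linear code $\mathcal C\subset\{\pm1\}^q$ of dimension $q/2$ and minimum distance at least $q/10$, because the binary entropy of $1/10$ is below $1/2$. After permuting coordinates, the first $q/2$ entries of a codeword can be prescribed freely.

By encoding along one axis after another, every sign array on $[q/2]^D$ extends to a sign array on $[q]^D$ whose axis-parallel lines all belong to $\mathcal C$. We call this extension its \emph{product encoding}.

\subsection{The Main Construction}

\begin{proposition}\label{prop:shatter}
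There are absolute constants $c_1,c_2>0$ with the following property. Let $B=1$ and $\mat A\mat A^\top=\mat I$. Let $q\ge2$ be even, and let $D\ge0$ and $r\ge1$ be integers such that
\begin{equation}\label{eq:cond}
\sum_{l=0}^Dq^l\le k\le\frac N2,\qquad
D^4q^22^q\le r\le c_1\min\Big\{\frac N{q^D},\frac{T^2}{100^D}\Big\},\qquad
\lambda\sqrt N\le\frac{c_1}{10^D}.
\end{equation}
Then the hypothesis of Lemma~\ref{lem:gap} holds with $\delta=c_2$ and $d=\lfloor N/10\rfloor\,r\,(q/2)^D$.
\end{proposition}

\begin{proof}
Put $p=\lfloor N/10\rfloor$, $M=\lfloor N/(100q^D)\rfloor$ and $\mu=\lceil M/\sqrt r\rceil$. For small $c_1$, the conditions \eqref{eq:cond} imply $N\ge200$, $M\ge C_0r$, $Mq^D\ge N/200$ and $\mu\le2M/\sqrt r$. Take $\mat H$ from Lemma~\ref{lem:store}. We will apply Lemma~\ref{lem:embed} with an absolute constant $C_1$ that does not depend on $c_1$. We may therefore assume $\eta=\lambda\sqrt N/\gamma\le1/20$.

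\medskip\noindent\emph{Step 1: queries and variables.}
A query is a triple $\pi=(\alpha,\beta,\vec i)\in[p]\times[r]\times[q/2]^D$. It is represented by
\[
\vec\xi_\pi=\big(1,\ \vec\delta_\alpha,\ \vec\delta_\beta,\ D^{-1/2}\vec\delta_{i_1},\dots,D^{-1/2}\vec\delta_{i_D}\big)\in\R^{d_0},
\]
where the last group of blocks is absent if $D=0$. We have $\|\vec\xi_\pi\|_2\le2$ and $d_0=1+p+r+Dq/2\le N/5$.

The variables $u_\nu$ are indexed by the nodes $\nu\in[q]^l$, $0\le l\le D$, of the $q$-ary tree. The root is $\emptyset$, and the children of $\nu$ are $\nu a$ for $a\in[q]$. There are $k_0\le k$ variables.

Fix signs $\omega=(\omega_\pi)_\pi$. Let $X^{\alpha\beta}$ be the product encoding of the array $(\omega_{(\alpha,\beta,\vec i)})_{\vec i}$. For the query $\pi$, the intended value of the node $\nu\in[q]^l$ is
\[
\bar u_\nu=X^{\alpha\beta}(\nu,i_{l+1},\dots,i_D).
\]
Then $\bar u_\emptyset=\omega_\pi$. For $l<D$, the vector $(\bar u_{\nu a})_{a\in[q]}$ belongs to $\mathcal C$, and its entry at position $i_{l+1}$ is $\bar u_\nu$.

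\medskip\noindent\emph{Step 2: the linear forms.}
We list the entries of $\mat G\vec\xi+\mat K\vec u$ by their values at $\vec\xi=\vec\xi_\pi$. Constants are placed in the first column of $\mat G$. A term that depends on $\alpha$, on $\beta$ or on $i_l$ is placed in the corresponding block of columns.

\emph{Memory.} For each leaf $\nu$ and each $\alpha$, let $I_{\nu\alpha}$ be the set that Lemma~\ref{lem:store} gives for the signs $(X^{\alpha\beta}(\nu))_{\beta\in[r]}$. Put $R_{\nu j\alpha}=0$ for $j\in I_{\nu\alpha}$, and otherwise let $R_{\nu j\alpha}$ be a sign, to be chosen below. For each leaf $\nu$ and each $j\in[2M]$, include the two forms
\[
u_\nu-H_{\beta j}\pm2R_{\nu j\alpha}.
\]

\emph{Decoder.} For $\nu\in[q]^l$ with $l<D$, for $\vec\chi\in\mathcal C$ and for $s=\pm1$, let
\[
g_{\nu,\vec\chi,s}=s(\chi_{i_{l+1}}-u_\nu)-10\Big(1-\frac1q\sum_{a=1}^q\chi_au_{\nu a}\Big)-11\eta .
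\]
Include $\mu q^{D-l}$ copies of the two forms $g_{\nu,\vec\chi,s}$ and $g_{\nu,\vec\chi,s}+50$.

\emph{Output.} Include $\lceil N/200\rceil$ copies of the two forms $u_\emptyset\pm3$.

The matrix $\mat K$ does not depend on $\omega$. It is injective, since the memory forms determine the leaves and the decoder forms then determine the other nodes. There are $4Mq^D$ memory forms. For $D\ge1$, the inequality $\sqrt r\ge D^2q2^{q/2}$ shows that the number of decoder forms is
\[
4D2^{q/2}\mu q^D\le\frac{8Mq^D}{Dq}\le4Mq^D .
\]
Hence $n_0\le8N/100+2\lceil N/200\rceil\le N/10$.

Next we bound the four groups of columns of $\mat G$. The first column has norm at most $50\sqrt N$. Up to a factor, the $\alpha$-block consists of the matrix $(R_{\nu j\alpha})_{(\nu,j),\alpha}$ and its negative. For independent random signs its expected norm is at most $C\sqrt N$, and we fix signs that achieve this. The $\beta$-block has norm $\sqrt{2q^D}\|\mat H\|_\op\le C\sqrt N$. In the remaining columns each decoder form has $q/2$ entries of modulus $\sqrt D$, so the squared Frobenius norm is at most $4Mq^D\le N$.

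Thus $\|\mat G\|_\op\le C_1\sqrt N$ for an absolute constant $C_1$. Fix $\mat J$ and $\mat Q$ independently of $\omega$, and let $h_\omega$ be the network given by Lemma~\ref{lem:embed}.

\medskip\noindent\emph{Step 3: a minimizer.}
Fix a query $\pi$. For a leaf $\nu$, let $E_\nu(u_\nu)$ be the contribution of its memory forms to $E$. It is a convex function of one variable.

An index $j\in I_{\nu\alpha}$ contributes $2|u_\nu-H_{\beta j}|_\eta$. Any other index contributes $|u_\nu-t|_\eta+|u_\nu-t'|_\eta$ with $t\ge1$ and $t'\le-1$. On $(-1+\eta,1-\eta)$ the slope of $E_\nu$ is therefore $-2\sum_{j\in I_{\nu\alpha}}H_{\beta j}$. This slope has sign $-\bar u_\nu$ and modulus at least $M/(2\sqrt r)$. To the right of $1+\eta$ the slope is at least $2M$, and to the left of $-1-\eta$ it is at most $-2M$. By convexity, $E_\nu$ has a minimizer $u_\nu^*$ with $|u_\nu^*-\bar u_\nu|\le\eta$, and
\begin{equation}\label{eq:leaf}
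E_\nu(u_\nu)-E_\nu(u_\nu^*)\ge\frac{M}{2\sqrt r}\big(|u_\nu-\bar u_\nu|-\eta\big)_+ .
\end{equation}
At the internal nodes put $u_\nu^*=\bar u_\nu$.

Every pair of decoder forms satisfies
\begin{equation}\label{eq:hinge}
|g|_\eta+|g+50|_\eta\ge50+2g_+,
\end{equation}
and the left side equals $50$ if $-25\le g\le-\eta$. We check that each $g=g_{\nu,\vec\chi,s}$ lies in this range at $\vec u^*$.

At $\bar{\vec u}$ we have $g=-11\eta$ if $\vec\chi=(\bar u_{\nu a})_a$. Any other codeword differs from this one in at least $q/10$ positions, so that $g\le2-10\cdot\frac15-11\eta=-11\eta$. Passing from $\bar{\vec u}$ to $\vec u^*$ changes $g$ by at most $10\eta$. Hence $-22-21\eta\le g\le-\eta$ at $\vec u^*$, as required.

Each pair of output forms contributes at least $6$, with equality at $\vec u^*$. So $\vec u^*$ minimizes every $E_\nu$, every decoder pair and every output pair at the same time, and therefore minimizes $E$. The bounds $\|\mat G\vec\xi_\pi\|_\infty\le50$ and $\|\mat K\vec u^*\|_\infty\le50$ can be read off from the list of forms.

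\medskip\noindent\emph{Step 4: the network decodes the requested bit.}
Let $\vec u$ be as in \eqref{eq:embed}, and put
\[
Y=\frac{\sqrt r}{Mq^D}\big(E(\vec u)-E(\vec u^*)\big)\le\frac{100\sqrt r}{\gamma T},\qquad
\Delta_l=q^{-l}\sum_{\nu\in[q]^l}|u_\nu-\bar u_\nu| .
\]
By \eqref{eq:leaf} we have $\Delta_D\le\eta+2Y$.

For an internal node $\nu$, let $g_\nu$ be the value at $\vec u$ of the decoder form with $\vec\chi=(\bar u_{\nu a})_a$ and with $s$ chosen so that $s(\bar u_\nu-u_\nu)\ge0$. By the definition of this form,
\[
|u_\nu-\bar u_\nu|\le\frac{10}q\sum_{a=1}^q|u_{\nu a}-\bar u_{\nu a}|+11\eta+(g_\nu)_+ .
\]
By \eqref{eq:hinge}, $2\mu q^{D-l}\sum_{\nu\in[q]^l}(g_\nu)_+\le E(\vec u)-E(\vec u^*)$. Averaging over level $l$ gives $\Delta_l\le10\Delta_{l+1}+11\eta+Y/2$, and hence
\begin{equation}\label{eq:root}
|u_\emptyset-\omega_\pi|=\Delta_0\le3\cdot10^D(\eta+Y).
\end{equation}
Choose $c_1$ so small that $3(c_1+300\sqrt{c_1})/\gamma\le1/8$. Then \eqref{eq:cond} gives $|u_\emptyset-\omega_\pi|\le1/8$.

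\medskip\noindent\emph{Step 5: the signals.}
Let $b=\min\{\|\mat Q\vec v\|_2:v_\emptyset=1\}$. There is a unit vector $\vec n\in\operatorname{ran}\mat Q\subset\ker\mat A$ with $\langle\mat Q\vec v,\vec n\rangle=b\,v_\emptyset$ for all $\vec v$. The output forms give $\|\mat K\vec v\|_2^2\ge Nv_\emptyset^2/100$, so $b\ge\gamma/6$. Also $b\le\|\mat Q\vec u^*\|_2/|u_\emptyset^*|\le1/2$. Define
\[
\vec x_{\pi,\pm}=\tfrac14\mat J\vec\xi_\pi\pm b\,\vec n .
\]
These signals lie in the unit ball and do not depend on $\omega$. Both members of a pair have the measurements $\vec y=\frac14\mat A\mat J\vec\xi_\pi$.

The vector $\mat\Phi\vec\rho_L$ is orthogonal to $\ker\mat A$, so \eqref{eq:embed} gives $\langle\mat\Phi\vec z_L,\vec n\rangle=b\,u_\emptyset$. Since $\|\vec z_L\|_2\le2$, the map $\sigma$ multiplies $\mat\Phi\vec z_L$ by a factor of at least $1/2$. Therefore
\[
\ell(h_\omega,\vec x_{\pi,-\omega_\pi})^2-\ell(h_\omega,\vec x_{\pi,\omega_\pi})^2
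=4b\,\omega_\pi\langle h_\omega(\vec y),\vec n\rangle\ge b^2 .
\]
Both losses are at most $2$, so they differ by at least $b^2/4\ge\gamma^2/144$.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Use the construction above with $D=0$ and $r=\lfloor c_1\min\{N,T^2\}\rfloor$. It has $d\ge cd_1$ queries and a single variable $u$, with $\mat Qu=b\,u\,\vec n$. The signals are $4$-sparse in any orthonormal basis that contains $\vec n$ and the columns of $\mat J$. We claim that
\begin{equation}\label{eq:fit}
\ell(h_\omega,\vec x_{\pi,\omega_\pi})\le b\,|u-\omega_\pi|+\|\vec\rho_L\|_2\le b/4 .
\end{equation}
The first inequality follows from the identity in \eqref{eq:embed}, because $\sigma$ is nonexpansive and fixes the signals.

Suppose first that $\mat A\mat A^\top=\mat I$ and $\lambda\sqrt N\le c$. Step 4 gives $|u-\omega_\pi|\le1/8$. Lemma~\ref{lem:bounded} gives $\|\vec\rho_L\|_2\le1/(\tau L)+\lambda\sqrt N\le2\lambda\sqrt N\le b/8$ for small $c$. This proves \eqref{eq:fit}.

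Suppose next that $\mat A$ is general and $\lambda\le s_{\min}^2/N$. For $D=0$ the forms do not involve $\eta$, and the dictionary depends on $\mat A$ only through $\ker\mat A$. The identity in \eqref{eq:embed} therefore still holds. We now define $E$ with $\eta=0$. Step 3 remains valid, with $u^*=\omega_\pi$. From $\vec z_L=\vec w+\mat V\vec e_L+\vec\rho_L$ we get
\begin{align*}
F(\vec z_L)&\ge\frac{s_{\min}^2}{2}\|\vec\rho_L\|_2^2-\lambda\sqrt N\|\vec\rho_L\|_2+\lambda\|\vec w+\mat V\vec e_L\|_1\\
&\ge\frac{s_{\min}^2}{4}\|\vec\rho_L\|_2^2-\frac{\lambda^2N}{s_{\min}^2}+\lambda\|\vec w+\mat V\vec e_L\|_1 .
\end{align*}
Apply \eqref{eq:rate} with $\vec z=\vec w+\mat V\vec e^*$, which has norm at most $1$ and zero residual. The additional term $E'$ from the proof of Lemma~\ref{lem:embed} is again minimal at $u^*$, so
\[
\frac{s_{\min}^2}{4}\|\vec\rho_L\|_2^2+\frac{\lambda\gamma}{\sqrt N}\big(E(u)-E(u^*)\big)
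\le\frac1{2\tau L}+\frac{\lambda^2N}{s_{\min}^2}
\le\lambda\sqrt N\Big(\frac1{2T}+\frac1{\sqrt N}\Big).
\]
Hence $Y\le300\sqrt{c_1}/\gamma$ and $\|\vec\rho_L\|_2^2\le8/\sqrt N$. Together with \eqref{eq:root}, this proves \eqref{eq:fit} for $N\ge C$.

The two signals of a pair are at distance $2b$. By \eqref{eq:fit}, Lemma~\ref{lem:gap} applies with $\delta=3b/4$, which proves (a).

For (b), draw $\omega$ uniformly and let $\mathcal D_\omega$ be uniform on the signals $\vec x_{\pi,\omega_\pi}$. By \eqref{eq:fit}, the best network has risk at most $b/4$. If $m\le d/2$, a test query is absent from the training set with probability $(1-1/d)^m\ge1/2$. Its sign is then independent of the training set and of its own measurements, so every decoder has conditional expected loss at least $b$. Thus $\E\,\mathcal L(\hat h)\ge b/2$ on average over $\omega$, and hence for some $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
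Put $a=\log(16k)/\log\log(16k)$ and $q=2\lceil a\rceil$. Since $\log a\ge\frac12\log\log(16k)$, every $D\ge0$ with $q^D\le k$ satisfies $D\le2a$. So there is $\Theta=e^{Ca}$ such that, for all these $D$,
\[
\Theta\ge\max\{D^4q^22^q,\ 100^D,\ q,\ 40/c_1\}.
\]
Choose the constant in $\Lambda_k$ so that $\Lambda_k\ge\Theta^6$. As $T\ge1$, we have $d_*\le5N\min\{N,kT^2\}$.

If $k<\Theta^2$, then $d_*\le5\Theta^2d_1$, and the claim follows from Theorem~\ref{thm:one}(a).

Otherwise let $D$ be the largest integer with $q^D\le k/\Theta^2$. Then $q^D\ge k/\Theta^3$ and $\sum_{l\le D}q^l\le2q^D\le k$. Put
\[
r=\Big\lfloor c_1\min\Big\{\frac N{q^D},\frac{T^2}{100^D}\Big\}\Big\rfloor .
\]
Since $N/q^D\ge2\Theta^2$ and $T\ge\Theta^6$, we have $r\ge\Theta$. Also $\lambda\sqrt N\le\Theta^{-6}\le c_110^{-D}$. So \eqref{eq:cond} holds, and Proposition~\ref{prop:shatter} applies with
\[
d\ge\frac N{20}\cdot\frac{c_1}{2}\min\Big\{N,\frac{kT^2}{\Theta^4}\Big\}\cdot2^{-D}
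\ge\frac{N\min\{N,kT^2\}}{\Theta^6}\ge\frac{d_*}{5\Lambda_k}.
\]
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\section{Conclusion and Outlook}

For measurement matrices with orthonormal rows, we have given a generalization bound for unfolded ISTA that decreases as measurements are added. For $n\ge N/2$, small thresholds and effective depth at least $\Lambda_k$, it is optimal up to logarithms and the factor $\Lambda_k=k^{o(1)}$. In this range, the quadratic sample size of \cite{BRS} can be lowered only while $(N-n)T^2$ is below $N$, up to the same factors. A single missing measurement already rules out any distribution-free bound on the sample size of the form $N^{2-\epsilon}\operatorname{polylog}(L)$ that is valid for all thresholds.

These results concern worst-case distributions, and the constants have not been optimized. They do not account for the numerical values in \cite{BRS}, which were obtained with Gaussian matrices and particular data sets. It remains open whether $\Lambda_k$ can be replaced by a power of $\log k$, what the correct dependence on $k$ is at a fixed depth $L\ge2$, and whether the upper bound is sharp for thresholds well above $B/\sqrt N$.

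\end{document}
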